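# Mixed Norms and the Moore-Penrose Pseudoinverse: A Short Proof of the Dokmanić–Gribonval Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dokmanić and Gribonval showed that, apart from certain Euclidean exponents, the Moore-Penrose pseudoinverse (MPP) of a fat matrix $A$ need not minimize a mixed norm of $X$, or of $XA$, among the right inverses $X$ of $A$. We give a short, self-contained proof of their theorem. A padding lemma reduces all but one of the required examples to size $1\times2$ or $2\times3$, and each example is settled by differentiating along a line. The same arguments cover all the cases that their theorem leaves open. Two clauses of the printed statement, one for $p=\infty$ and one for $q<1$, are false. We disprove these two, prove corrected versions, and prove every other clause in at least its original generality.

## 1 Introduction

An underdetermined system $Ax=y$ can be solved linearly by any right inverse $X$ of $A$. The usual choice is the MPP $A^\dagger$, but applications suggest other choices, often defined through mixed norms.

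**Norms on the inverse.** Minimizing an entrywise or rowwise norm of $X$ can produce an inverse with many zero entries or zero rows, which is cheap to apply.

**Norms on the projection.** The reconstruction of $x$ is $XAx$. Norms of $XA$ therefore measure how much larger the reconstruction can be than the signal.

**Objectives.** In both settings we want to know when the optimization simply returns the MPP. Theorem 4.3 of Dokmanić and Gribonval [DG17], which they call their main result, answers this with five test matrices $A_1,\dots,A_5$. Our aim is a proof of that theorem in which each example takes a few lines.

### 1.1 Prior Art

The Euclidean minimality of the MPP is classical [BG03], and Ziętak [Zie97] proved minimality for all unitarily invariant norms. In frame theory, Lopez and Han [LH10] give conditions under which the canonical dual is optimal for erasures. Ponte, Fampa, Lee and Xu [PFLX23] study generalized inverses that minimize increasing functions of the Euclidean row or column lengths.

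The only earlier proof of the theorem known to us is in [DG17, Appendix A.2]. It computes the subdifferentials of the mixed norms and analyzes matrix stationarity conditions for examples of size $m\times n$. Its last example leads to a transcendental equation, which is treated separately for $p<2$ and $p>2$ using auxiliary functions and numerical estimates.

We keep several ingredients of that proof: testing stationarity at the MPP, decoupling the columns, the identities for $m=1$, and the use of block-diagonal examples. We also keep its smallest examples, namely a vector with two unequal entries, the $3\times2$ matrix in Step 3 below, and the kernel vector $(2,1,1)$ in Step 5. No result of [DG17] is assumed.

### 1.2 Our Contributions and Paper Outline

Three changes shorten the proof.

1. We pad small examples with an identity block and zero columns. This preserves both global optimality and its failure, even for quasi-norms. We then differentiate only at matrices with no zero entries, so subdifferentials are never needed.
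2. We give a new matrix $A_3$ whose analysis amounts to factoring a cubic.
3. We rewrite the transcendental equation so that its two sides have opposite signs whenever $p\ne2$.

These changes also answer the questions left open in [DG17, Theorem 4.3]. We obtain $A_3$ and $A_5$ for $m=2$, and the assertions about $A_4$ and $A_5$ for $0<p<1$.

Section 2 fixes notation and Section 3 contains three short lemmas. Section 4 states and proves the theorem. The two false clauses are disproved in the appendix, which the main proof does not use.

### 1.3 Summary of the Examples

| Matrix | Built from | Stationarity forces |
|---|---|---|
| $A_1=A_4$ | the row $(1,2)$ | $p=2$ (columnwise), $q=2$ (rowwise) |
| $A_2$ | MPP rows $(2,1),(1,2),(-1,2)$ | $p=2$ |
| $A_3$ | MPP rows $(4,1),(1,4),(30,15)$ | $(p,q)\in\{(1,2),(2,2)\}$ |
| $A_5$ | the kernel vector $(2,1,1)$ | $p=2$, given $q=2$ |

## 2 Definitions and Known Results

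Throughout, $A$ is an $m\times n$ matrix of rank $m<n$, and $\mathcal G(A)=\{X:AX=I_m\}$. Matrices may be real or complex. Our lower bounds hold for complex $X$, while our examples and perturbations are real, so the results hold over either field.

We write $x_j$ for the $j$th column of $X$, $x^i$ for its $i$th row, $e_j$ for a canonical basis vector, and $\mathbf 1$ for the all-ones vector.

### 2.1 Mixed Norms

For $0<p,q\le\infty$, with a maximum replacing the sum when $q=\infty$, put
$$
\|X\|_{\mathrm{col}(p,q)}=\Big(\sum_j\|x_j\|_p^q\Big)^{1/q},\qquad
\|X\|_{\mathrm{row}(p,q)}=\Big(\sum_i\|x^i\|_p^q\Big)^{1/q}.
$$
We call these norms even when an exponent is below one. For $q=p$ both equal the entrywise norm $\|X\|_p$. None of them increases when entries are replaced by zeros. For a norm $\nu$, define the sets
$$
\mathsf{ginv}_\nu(A)=\operatorname*{arg\,min}_{X\in\mathcal G(A)}\|X\|_\nu,\qquad
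\mathsf{pginv}_\nu(A)=\operatorname*{arg\,min}_{X\in\mathcal G(A)}\|XA\|_\nu .
$$
Each pair $(p,q)$ thus gives *four problems*: columnwise or rowwise, on $X$ or on $XA$.

### 2.2 The Moore-Penrose Pseudoinverse

The MPP is $B=A^\dagger=A^*(AA^*)^{-1}$, and $BA$ is the orthogonal projection onto $(\ker A)^\perp$. Every $X\in\mathcal G(A)$ satisfies $(BA)X=B$ and $B^*X=(AA^*)^{-1}$. Hence
$$
\|By\|_2\le\|Xy\|_2\ \text{ for all }y,\qquad B^*X=B^*B. \tag{1}
$$

Every real $n\times m$ matrix $B$ of rank $m$ is the MPP of $A=(B^\top B)^{-1}B^\top$, so we may specify an example through its MPP. For real $A$, we have $Av=0$ exactly when $\sum_i v_ib^i=0$.

## 3 Generalized Inverses Minimizing Mixed Norms

### 3.1 Sufficient conditions for the MPP

**Lemma 3.1.** *Let $B=A^\dagger$.*

1. *For $0<q\le\infty$, $B$ belongs to $\mathsf{ginv}_{\mathrm{col}(2,q)}(A)$ and to $\mathsf{pginv}_{\mathrm{col}(2,q)}(A)$. In particular, $B$ solves all four problems when $p=q=2$.*
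2. *If $B$ has nonnegative entries, then $B\in\mathsf{ginv}_{\mathrm{row}(1,2)}(A)$.*
3. *If all rows of $B$ have the same Euclidean length, then $B\in\mathsf{ginv}_{\mathrm{row}(2,q)}(A)$ for $1\le q<\infty$.*

*Proof.* Let $X\in\mathcal G(A)$. For the first claim, apply (1) with $y$ running over the columns of $I_m$ or of $A$. For the second,
$$
\|X\|_{\mathrm{row}(1,2)}\ge\|X\mathbf 1\|_2\ge\|B\mathbf 1\|_2=\|B\|_{\mathrm{row}(1,2)}.
$$
For the third, let $r>0$ be the common length. By (1) and the Cauchy–Schwarz and Hölder inequalities,
$$
nr^2=\operatorname{tr}(B^*X)\le r\sum_i\|x^i\|_2\le r\,n^{1-1/q}\|X\|_{\mathrm{row}(2,q)}.
$$
Thus $\|X\|_{\mathrm{row}(2,q)}\ge rn^{1/q}=\|B\|_{\mathrm{row}(2,q)}$. ∎

The trace argument is standard; compare [LH10] and [DG17, Theorem 5.1].

### 3.2 A necessary condition

**Lemma 3.2.** *Let $A$ be real and $0<p,q<\infty$. Suppose that $B=A^\dagger$ has no zero entry and belongs to $\mathsf{ginv}_{\mathrm{row}(p,q)}(A)$. If $v$ is real and $\sum_iv_ib^i=0$, then for every $j$,*
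$$
\sum_i v_i\,\|b^i\|_p^{\,q-p}\,\operatorname{sign}(b_{ij})\,|b_{ij}|^{p-1}=0. \tag{2}
$$

*Proof.* Since $Av=0$, the line $B+t\,ve_j^\top$ lies in $\mathcal G(A)$. The function $t\mapsto\frac1q\|B+t\,ve_j^\top\|_{\mathrm{row}(p,q)}^q$ is smooth near $0$ and minimal at $0$. Its derivative there is the left side of (2). ∎

### 3.3 Padding

Let $A_0$ be a $k\times(k+1)$ matrix of rank $k\le m$. Its *padding* is the $m\times n$ matrix
$$
A=\begin{bmatrix}A_0&0&0\\0&I_{m-k}&0\end{bmatrix},
$$
where the last block has $n-m-1$ columns and empty blocks are omitted.

**Lemma 3.3.** *Let $0<p\le\infty$ and $0<q<\infty$. In each of the four problems, $A^\dagger$ is optimal for $A$ if and only if $A_0^\dagger$ is optimal for $A_0$.*

*Proof.* The right inverses of $A$, and their products with $A$, are
$$
X=\begin{bmatrix}X_0&Y\\0&I\\Z&W\end{bmatrix},\qquad
XA=\begin{bmatrix}X_0A_0&Y&0\\0&I&0\\ZA_0&W&0\end{bmatrix},
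$$
where $A_0X_0=I_k$ and $A_0Y=0$. Setting $Y,Z,W$ to zero keeps $X$ feasible and only replaces entries of $X$ and $XA$ by zeros. So it suffices to compare inverses in which $Y,Z,W$ vanish.

For these, the $q$th power of the cost of $X$ is the $q$th power of the cost of $X_0$, plus $m-k$. The MPP of $A$ is the one with $X_0=A_0^\dagger$. ∎

## 4 Mixed Norms that Need Not Yield the MPP

### 4.1 The main result

Items 1–4 below follow the order and matrix names of [DG17, Theorem 4.3]. Its statements about $m=1$ are collected in item 5, and its two combined equivalences in item 6.

**Theorem 4.1.** *Let $1\le m<n$. There are real $m\times n$ matrices $A_1=A_4$ and, when $m\ge2$, $A_2,A_3,A_5$, all of rank $m$ and independent of $p,q$, for which the following hold. Unless stated otherwise, $0<p,q<\infty$.*

1. **Columnwise norms of $X$.** *For every $A$, $\mathsf{ginv}_{\mathrm{col}(p,q)}(A)=\mathsf{ginv}_p(A)$, and for $p=\infty$ the inclusion $\subseteq$ holds. Moreover,*
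$$A_1^\dagger\in\mathsf{ginv}_{\mathrm{col}(p,q)}(A_1)\iff p=2.$$

2. **Rowwise norms of $X$.**

   (a) *For $0<p\le\infty$, $\ A_1^\dagger\in\mathsf{ginv}_{\mathrm{row}(p,q)}(A_1)\iff q=2$.*

   (b) *If $A_2^\dagger\in\mathsf{ginv}_{\mathrm{row}(p,q)}(A_2)$, then $p=2$. The converse holds for $q\ge1$.*

   (c) *The matrix $A_3^\dagger$ has positive entries, and*
   $$A_3^\dagger\in\mathsf{ginv}_{\mathrm{row}(p,q)}(A_3)\iff(p,q)\in\{(1,2),(2,2)\}.$$

   (d) *Every $A$ whose MPP has nonnegative entries satisfies $A^\dagger\in\mathsf{ginv}_{\mathrm{row}(1,2)}(A)$.*

3. **Columnwise norms of $XA$.** $\ A_4^\dagger\in\mathsf{pginv}_{\mathrm{col}(p,q)}(A_4)\iff p=2$.

4. **Rowwise norms of $XA$.**

   (a) *For $0<p\le\infty$, $\ A_4^\dagger\in\mathsf{pginv}_{\mathrm{row}(p,q)}(A_4)\iff q=2$.*

   (b) $A_5^\dagger\in\mathsf{pginv}_{\mathrm{row}(p,2)}(A_5)\iff p=2$.

5. **One row.** *For $m=1$, every $A$, and $0<p,q\le\infty$,*
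$$
\begin{aligned}
\mathsf{ginv}_{\mathrm{col}(p,q)}(A)&=\mathsf{pginv}_{\mathrm{col}(p,q)}(A)=\mathsf{ginv}_p(A),\\
\mathsf{ginv}_{\mathrm{row}(p,q)}(A)&=\mathsf{pginv}_{\mathrm{row}(p,q)}(A)=\mathsf{ginv}_q(A).
\end{aligned}
$$
*In particular, for $m=1$ the equivalences in items 1 and 3 extend to $q=\infty$.*

6. **All matrices.** *For $m\ge2$, the following are equivalent:*
   - *$A^\dagger\in\mathsf{ginv}_{\mathrm{row}(p,q)}(A)$ for every real $A$;*
   - *$A^\dagger\in\mathsf{pginv}_{\mathrm{row}(p,q)}(A)$ for every real $A$;*
   - *$(p,q)=(2,2)$.*

*Proof.*

**Step 1: the set identities.** The constraint $AX=I$ consists of the separate constraints $Ax_j=e_j$. For $q<\infty$ and $0<p\le\infty$, it follows that $X\in\mathsf{ginv}_{\mathrm{col}(p,q)}(A)$ exactly when each $x_j$ is a solution of least $\ell^p$ norm. This condition does not involve $q$, so for finite $p$ we may take $q=p$. For $p=\infty$, such an $X$ also minimizes $\max_j\|x_j\|_\infty$. This proves the first sentence of item 1.

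If $m=1$, then $X$ is a column and $A$ is a row. The two columnwise costs are $\|X\|_p$ and $\|X\|_p\|A\|_q$. The two rowwise costs are $\|X\|_q$ and $\|X\|_q\|A\|_p$. This proves the identities in item 5.

**Step 2: the matrix $A_1=A_4$.** Let $A_0=(1,2)$. The vectors $x(t)=\frac15(1+2t,\,2-t)^\top$ are right inverses, and $x(0)=A_0^\dagger$. For $0<r<\infty$,
$$
\frac{d}{dt}\|5x(t)\|_r^r\Big|_{t=0}=r\,(2-2^{r-1}).
$$
So $A_0^\dagger\in\mathsf{ginv}_r(A_0)$ forces $r=2$, and the converse follows from (1).

By Step 1, $A_0^\dagger$ solves either columnwise problem exactly when $p=2$, and either rowwise problem exactly when $q=2$. The rowwise statement includes $p=\infty$. Let $A_1=A_4$ be the padding of $A_0$. Lemma 3.3 gives the rest of item 1 and items 2(a), 3 and 4(a).

**Step 3: the matrix $A_2$.** Let $A_0$ be the $2\times3$ matrix whose MPP has rows
$$
b^1=(2,1),\qquad b^2=(1,2),\qquad b^3=(-1,2).
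$$
These rows have equal $\ell^p$ norms and satisfy $4b^1-5b^2+3b^3=0$. If the MPP is optimal, then (2) with $j=1$ gives $4\cdot2^{p-1}-5-3=0$, so $p=2$. The converse for $q\ge1$ is Lemma 3.1(3). Taking $A_2$ to be the padding of $A_0$ proves item 2(b).

**Step 4: the matrix $A_3$.** Let $A_3^\dagger$ have rows
$$
b^i=\mathbf 1^\top+3e_i^\top\quad(i\le m),\qquad
b^i=7b^1+2b^2=(30,15,9,\dots,9)\quad(i>m).
$$
All entries are positive, and the top block $\mathbf 1\mathbf 1^\top+3I_m$ is invertible. Note that $\|b^1\|_p=\|b^2\|_p$, and put
$$
y=2^{p-1},\qquad \rho=\big(\|b^{m+1}\|_p/\|b^1\|_p\big)^{q-p}.
$$
Suppose the MPP is optimal. Applying (2) to the relation $7b^1+2b^2-b^{m+1}=0$, with $j=1$ and $j=2$, gives
$$
7y^2+2=15^{p-1}\rho\,y,\qquad 7+2y^2=15^{p-1}\rho. \tag{3}
$$
Eliminating $\rho$, we find
$$
0=2y^3-7y^2+7y-2=(2y-1)(y-1)(y-2).
$$
Since $p>0$, we have $y>\frac12$. Hence $p=1$ or $p=2$.

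- If $p=1$, then (3) gives $\rho=9$. Also $\|b^{m+1}\|_1=9\|b^1\|_1$, so $\rho=9^{q-1}$ and $q=2$.
- If $p=2$, then (3) gives $\rho=1$. Since $\|b^{m+1}\|_2>\|b^1\|_2$, again $q=2$.

Conversely, the MPP is optimal for both pairs by Lemma 3.1(1) and (2). This proves item 2(c). Item 2(d) is Lemma 3.1(2).

**Step 5: the matrix $A_5$.** Let
$$
A_0=\begin{bmatrix}-1&1&1\\0&1&-1\end{bmatrix},\qquad v=(2,1,1)^\top .
$$
The vector $v$ spans $\ker A_0$, so $A_0^\dagger A_0=I-\frac16vv^\top$. The right inverses $X(t)=A_0^\dagger+\frac t6\,ve_1^\top$ satisfy
$$
6X(t)A_0=\begin{bmatrix}2-2t&-2+2t&-2+2t\\-2-t&5+t&-1+t\\-2-t&-1+t&5+t\end{bmatrix}.
$$
For $|t|<1$, the squared $\mathrm{row}(p,2)$ norm of this matrix is $3^{2/p}f(t)$, where
$$
f(t)=4(1-t)^2+2\left(\frac{(1-t)^p+(2+t)^p+(5+t)^p}{3}\right)^{2/p}.
$$
Let $M_p=\big((1+2^p+5^p)/3\big)^{1/p}$ be the power mean of $1,2,5$. Then
$$
f'(0)=-8+4M_p^2\,\frac{2^{p-1}+5^{p-1}-1}{1+2^p+5^p}.
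$$
If the MPP is optimal, then $f'(0)=0$, which rearranges to
$$
\frac{10}{M_p^2}-1
=\frac{5\,(2^{p-1}+5^{p-1}-1)}{1+2^p+5^p}-1
=\frac{3\,(2^{p-1}-2)}{1+2^p+5^p}. \tag{4}
$$
By the power mean inequality, $M_p$ is strictly increasing in $p$. Since $M_2^2=10$, the left side of (4) has the sign of $2-p$. The right side has the sign of $p-2$. Therefore $p=2$.

The converse is Lemma 3.1(1). Taking $A_5$ to be the padding of $A_0$ proves item 4(b).

**Step 6: all matrices.** Under either of the first two conditions in item 6, the matrix $A_1=A_4$ forces $q=2$. Then $A_2$ or $A_5$, respectively, forces $p=2$. Conversely, $(p,q)=(2,2)$ implies both conditions by Lemma 3.1(1). ∎

### 4.2 Comparison with the printed statement

Two assertions of [DG17, Theorem 4.3] are not contained in Theorem 4.1. They are the set equality in item 1 for $p=\infty$ and $m\ge2$, and the converse in item 2(b) for all $0<q<1$. Both are false.

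**Proposition 4.1.** *Let $2\le m<n$.*

1. *There is a real $A$ such that $\mathsf{ginv}_{\mathrm{col}(\infty,q)}(A)\ne\mathsf{ginv}_\infty(A)$ for every $0<q<\infty$.*
2. *There is no $A$ for which the equivalence $A^\dagger\in\mathsf{ginv}_{\mathrm{row}(p,q)}(A)\iff p=2$ holds for all $0<p,q<\infty$.*

The proof is in Appendix A.1.

**Remark 4.1.** For $p=2$, the argument in [DG17] shows that $A_2^\dagger$ is stationary. This need not imply optimality when $q<1$. In fact, for $n\ge m+2$ their $A_2^\dagger$ has two equal rows $b,b$, in positions $m$ and $m+2$. Replacing these by $2b,0$ gives another right inverse, which is strictly better for every $q<1$ because $2^q<2$. So $q\ge1$ is the exact range for their matrix in those dimensions. We do not claim that $1$ is the lowest threshold attainable with other matrices.

**Remark 4.2.** We have also corrected two evident misprints. In items 3 and 4 of the original, the size $m\times1$ given for $A_1$ should be $1\times n$. In the display about $A_5$, the argument $A_3$ should be $A_5$.

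## 5 Conclusion

For finite exponents and $m\ge2$, the MPP minimizes a columnwise mixed norm for every matrix exactly when $p=2$. It minimizes a rowwise mixed norm for every matrix exactly when $p=q=2$. Both statements hold whether the norm is placed on $X$ or on $XA$, and all the failures are witnessed by padding three matrices of size at most $2\times3$. The padding lemma uses $q<\infty$, and we have not addressed the questions about induced norms raised in [DG17].

## Appendix A: Proofs of Formal Statements

### A.1 Proof of Proposition 4.1

**Item 1.** Let $A=[D\ \ 0]$ with $D=\operatorname{diag}(1,2,\dots,2)$. Its right inverses have top block $D^{-1}$ and an arbitrary bottom block. Take the bottom block to be all ones. The resulting $X$ has $\|X\|_\infty=1$, which is minimal. Its second column has $\ell^\infty$ norm $1$, although $\frac12$ is attainable. By Step 1 above, $X\notin\mathsf{ginv}_{\mathrm{col}(\infty,q)}(A)$.

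**Item 2.** Suppose $A$ satisfies the equivalence, and let $B=A^\dagger$. Inverting a nonsingular $m\times m$ submatrix of $A$ gives a right inverse $X$ with exactly $m$ nonzero rows. By assumption,
$$
\sum_i\|b^i\|_2^q\le\sum_i\|x^i\|_2^q\qquad\text{for all }q>0.
$$
Letting $q\to0$ shows that $B$ has at most $m$ nonzero rows. Since $B=A^*(AA^*)^{-1}$, the $i$th row of $B$ vanishes exactly when the $i$th column of $A$ does. Thus $A$ has exactly $m$ nonzero columns, and they form an invertible matrix.

Every right inverse therefore agrees with $B$ on the corresponding $m$ rows, and $B$ vanishes on all other rows. It follows that $B$ minimizes every rowwise mixed norm, including those with $p\ne2$. This contradicts the equivalence. ∎
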